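\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{GS}}

\title{Recursive kernel density estimators under missing data:\\
a short proof of the weak convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: We give a short proof of the weak pointwise
convergence theorem of \citet{Sla16} for recursive kernel density estimators
with missing data. Each cumulant of the normalized error satisfies a scalar
linear recursion, from which its limit can be read. One computation therefore
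gives the bias, the variance and the asymptotic normality. No weighted sum is
estimated and no central limit theorem is invoked, and we also obtain the
convergence of all moments. The original statement omits a factor in the
limiting mean and a condition on the bandwidth; we restore both and show that
they are necessary.

\medskip
\noindent\textit{Mathematics Subject Classification}: Primary 62G07, 62L20;
Secondary 60F05.\\
\textit{Key words and phrases}: Recursive density estimation; missing data;
cumulants; asymptotic normality.

\section{Introduction}

A recursive kernel density estimator (KDE) takes in a new observation without
going back to the earlier ones. \citet{Mok09} studied a large family of such
estimators, defined by stochastic approximation, and \citet{Sla16} adapted it
to missing data through inverse probability weighting. Theorem~1 of the latter
paper describes the error at a point. Suitably normalized, the error is
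asymptotically Gaussian, unless the bias dominates, in which case it tends to
a constant.

The two papers use the same proof. The recursion is solved as a weighted sum,
and a lemma on regularly varying weights evaluates such sums. This lemma is
applied to the bias and to the variance, each in two ranges of the bandwidth.
It is applied again to check Lyapounov's condition, with an exponent adjusted
to the stepsize, and the pieces are assembled in three cases. For similar
treatments of other recursive estimators, see \citet{Sla19} and, recently,
\citet{Mer26}, who uses the Toeplitz lemma and Lindeberg's condition. Another
route is the general theorem of \citet{Fab68}, in the form given by
\citet{Ren11}. This moves the work into the proof of that theorem, which
compares the characteristic functions with an auxiliary sequence and then
uses a perturbation argument.

In this paper we do not solve the recursion. The normalized error satisfies
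$U_n=\theta_nU_{n-1}+\varepsilon_n$, with $\theta_n$ nonrandom and
$\varepsilon_n$ independent of $U_{n-1}$. Its cumulants therefore satisfy
\[
\kappa_k(U_n)=\theta_n^k\,\kappa_k(U_{n-1})+\kappa_k(\varepsilon_n),
\qquad k\ge1 .
\]
These equations are not coupled, and each says that $\kappa_k(U_n)$ is a
running average of a convergent sequence. The order $k=1$ gives the bias,
$k=2$ gives the variance, and the vanishing of the limits for $k\ge3$ gives
normality. The only probabilistic limit theorem we quote is the method of
moments.

The tools are classical. Lemma~\ref{L:1}, which we prove in full, is a form of
the lemma of \citet{Chu54}, who also obtained the asymptotic normality of the
Robbins--Monro procedure from recursions on its moments. Normalizing inside
the recursion is standard; see \citet{Fab68} and \citet{Ren11}. For proofs of
normality by cumulants see \citet{Jan88} and \citet{Dor22}, and for the
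cumulants of the nonrecursive KDE see \citet{Wit08}. Our contribution is the
observation that, for the recursive KDE, these tools reduce the whole theorem
to one formula.

Section~\ref{s:est} recalls the estimator, and Section~\ref{s:main} contains
the results. Section~\ref{s:app} works out an example and
Section~\ref{s:con} concludes. The complete proof is in
Appendix~\ref{s:proofs}. Appendix~\ref{s:nec}, which that proof does not use,
shows that the restored bandwidth condition is necessary.

\section{The estimator}\label{s:est}

Let $(T_n,\delta_n)$, $n\ge1$, be independent pairs, where $T_n$ has density
$f$ and $\delta_n\in\{0,1\}$ indicates whether $T_n$ is observed. Put
$X_n=\delta_nT_n$, and write the propensity score as
\[
\pi_n=\mathbb{P}[\delta_n=1\mid T_n]=p_n(T_n),\qquad p_n:\R\to(0,1].
\]
A point $x\in\R$ is fixed throughout. Given a kernel $K$, stepsizes
$(\gamma_n)$, bandwidths $(h_n)$ and any starting value $f_0(x)\in\R$, the
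estimator of \citet{Sla16} is
\begin{equation}\label{eq:fn}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n,\qquad
Z_n=\frac{\delta_n}{\pi_nh_n}K\Big(\frac{x-X_n}{h_n}\Big).
\end{equation}

\section{Assumptions and main results}\label{s:main}

\begin{defi}[\citealp{Gal73}]
A nonrandom positive sequence $(v_n)$ belongs to $\GS(\rho)$ if
$n(1-v_{n-1}/v_n)\to\rho$, that is, if $v_n/v_{n-1}=1+\rho/n+o(1/n)$.
\end{defi}

Thus the index of a product is the sum of the indices, and $(v_n^s)$ has index
$s\rho$. Summing logarithms gives $\log v_n/\log n\to\rho$, so that
$v_n\to\infty$ if $\rho>0$ and $v_n\to0$ if $\rho<0$.

The first three assumptions below are those of \citet{Sla16}.
\begin{description}
\item[(A1)] $K$ is continuous and bounded, $\int K(z)\,dz=1$,
$\int zK(z)\,dz=0$, and $z^2K(z)$ is integrable.
\item[(A2)] (i) $(\gamma_n)\in\GS(-\alpha)$, where $1/2<\alpha\le1$.\\
(ii) $(h_n)\in\GS(-a)$, where $0<a<1$.\\
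(iii) $n\gamma_n$ has a limit, possibly infinite, greater than
$\min\{2a,(\alpha-a)/2\}$.
\item[(A3)] $f$ is twice differentiable, and $f$ and $f''$ are bounded.
\item[(A4)] For some $(q_n)\in\GS(0)$, the ratio $q_n/p_n(t)$ is bounded in
$(n,t)$ and tends to $1$ as $(n,t)\to(\infty,x)$.
\end{description}
Assumption (A4) spells out a convention of the original proof, which handles
$\pi_n$ as a nonrandom sequence of index $0$. In that setting $q_n=\pi_n$, and
on a first reading one may take both equal to a constant $\pi$. Assumption
(A4) also allows a random score $\pi_n=p(T_n)$, with $p$ continuous at $x$ and
bounded away from zero; then $q_n=p(x)$.

We write $\mu_2(K)=\int z^2K(z)\,dz$, $R(K)=\int K^2(z)\,dz$, and
\[
\xi=\lim_{n\to\infty}\frac1{n\gamma_n},\qquad
w_n=\frac{\gamma_n}{q_nh_n},\qquad
C_1=\frac{f''(x)\mu_2(K)}2,\qquad
C_k=f(x)\int K^k(z)\,dz\quad(k\ge2).
\]
The limit of $n\gamma_n$ is positive: by (A2)(iii) if $\alpha=1$, and because
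it is infinite if $\alpha<1$. Hence
\begin{equation}\label{eq:xi}
0\le\xi<\infty,\qquad \sum_n\gamma_n=\infty,\qquad
\xi\min\{2a,(\alpha-a)/2\}<1 .
\end{equation}

The cumulants of a bounded random variable $V$ are defined by
$\log\E e^{tV}=\sum_{k\ge1}\kappa_k(V)t^k/k!$ for $t$ near $0$. The first two
are the mean and the variance.

\begin{prop}[Cumulants of $f_n$]\label{P:1}
Assume (A1)--(A4). Let $(r_n)\in\GS(\rho)$ with $\rho\xi<1$, and put
$U_n=r_n(f_n(x)-f(x))$. Set
\[
\ell_1=\lim_{n\to\infty}r_nh_n^2,\qquad
\ell_k=\lim_{n\to\infty}r_n^kw_n^{k-1}\quad(k\ge2).
\]
For each $k\ge1$ such that $\ell_k$ exists and is finite,
\[
\lim_{n\to\infty}\kappa_k(U_n)=\frac{\ell_k\,C_k}{k\,(1-\rho\xi)} .
\]
\end{prop}

The cases $k=1$ and $k=2$ give the bias and variance expansions of
\citet[Proposition~1]{Sla16}. The condition $\rho\xi<1$ does not depend on
$k$, so the higher orders require nothing more from the stepsize. The two
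parts of the theorem correspond to $r_n=w_n^{-1/2}$ and $r_n=h_n^{-2}$.

\begin{theor}[Weak pointwise convergence rate]\label{T:1}
Assume (A1)--(A4).
\begin{enumerate}
\item Suppose that $\gamma_n^{-1}q_nh_n^5\to c\in[0,\infty)$ and, if $f(x)>0$,
that $w_n\to0$. Then
\begin{equation}\label{eq:clt}
\sqrt{\gamma_n^{-1}q_nh_n}\,\big(f_n(x)-f(x)\big)
\xrightarrow{\ \mathcal D\ }
\mathcal N\left(\frac{\sqrt c\,f''(x)\mu_2(K)}{2(1-2a\xi)},\
\frac{f(x)R(K)}{2-(\alpha-a)\xi}\right),
\end{equation}
where the mean is read as $0$ if $c=0$. When $w_n\to0$, all moments converge
as well.
\item Suppose that $\gamma_n^{-1}q_nh_n^5\to\infty$. Then, in $L^2$ and hence
in probability,
\[
\frac{f_n(x)-f(x)}{h_n^2}\longrightarrow\frac{f''(x)\mu_2(K)}{2(1-2a\xi)} .
\]
\end{enumerate}
\end{theor}

\begin{rem}
With $q_n=\pi_n$, this is Theorem~1 of \citet{Sla16} with two necessary
corrections.

(a) The original defines the two regimes through $\gamma_n^{-1}h_n^5$, without
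$\pi_n$. When $\pi_n\to\pi>0$ the regimes are the same as ours, but the mean
printed there lacks a factor $\sqrt\pi$. Limits in distribution are unique, so
\eqref{eq:clt} shows that this factor is needed.

(b) The condition $w_n\to0$ holds automatically when $a<\alpha$, and in
particular when $\alpha=1$. It is absent from the original statement, although
the last step of the original proof uses $\gamma_n/h_n\to0$, and
\citet{Mok09} assume $a<\alpha$. Appendix~\ref{s:nec} shows that
\eqref{eq:clt} is false in every case that this condition excludes.
\end{rem}

\section{Applications}\label{s:app}

Take $\gamma_n=1/n$, $h_n=bn^{-1/5}$ with $b>0$, and $q_n=\pi$. Then $\xi=1$
and $c=\pi b^5$, and Theorem~\ref{T:1} gives
\[
n^{2/5}\big(f_n(x)-f(x)\big)\xrightarrow{\ \mathcal D\ }
\mathcal N\left(\frac56\,b^2f''(x)\mu_2(K),\ \frac{5f(x)R(K)}{6\pi b}\right).
\]
Since second moments converge, we also have
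\[
n^{4/5}\,\E\big(f_n(x)-f(x)\big)^2\longrightarrow
\frac{25}{36}\,b^4f''(x)^2\mu_2(K)^2+\frac{5f(x)R(K)}{6\pi b}.
\]
If $f(x)f''(x)\mu_2(K)\ne0$, this limit is smallest when
$b^5=3f(x)R(K)/\big(10\pi f''(x)^2\mu_2(K)^2\big)$. This agrees with the local
bandwidth of \citet[Section~3.2]{Sla16}.

\section{Conclusion}\label{s:con}

The bias, the variance and the Gaussian limit of the recursive KDE all follow
from one scalar recursion, taken at orders $1$, $2$ and $k\ge3$. The argument
relies on the linearity of \eqref{eq:fn} and on the independence of the
observations. Like the original theorem, it concerns known propensity scores
and nonrandom bandwidths.

\appendix
\section{Technical proofs}\label{s:proofs}

We use three standard properties of the cumulants of bounded variables.
\begin{description}
\item[(C1)] If $V$ and $W$ are independent and $\theta\in\R$, then
$\kappa_k(\theta V+W)=\theta^k\kappa_k(V)+\kappa_k(W)$. Adding a constant
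changes only $\kappa_1$.
\item[(C2)] $\kappa_k(V)-\E V^k$ is a fixed linear combination of products of
two or more factors, each among $\E V,\dots,\E V^{k-1}$.
\item[(C3)] If $\kappa_1(V_n)\to m$, $\kappa_2(V_n)\to\sigma^2$ and
$\kappa_k(V_n)\to0$ for every $k\ge3$, then $V_n$ tends to
$\mathcal N(m,\sigma^2)$ in distribution, and all moments converge.
\end{description}
Property (C1) is immediate from the definition, and (C2) follows by expanding
the logarithm. For (C3), expanding the exponential shows that moments are
polynomials in the cumulants, so they tend to the moments of
$\mathcal N(m,\sigma^2)$. Convergence of all moments to those of a normal law
implies convergence in distribution to that law
\citep[Theorems~30.1 and~30.2]{Bil95}.

\begin{lemma}\label{L:1}
Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. If
$u_n=(1-\lambda_n\gamma_n)u_{n-1}+\gamma_nb_n$ with $\lambda_n\to\lambda>0$
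and $b_n\to b$, then $u_n\to b/\lambda$.
\end{lemma}

\begin{proof}
Put $\tau_n=\lambda_n\gamma_n$, so that
$u_n=(1-\tau_n)u_{n-1}+\tau_nb_n/\lambda_n$, and fix $\eta>0$. For $n$ beyond
some $N$ we have $0<\tau_n<1$ and $|b_n/\lambda_n-b/\lambda|\le\eta$, whence
\[
|u_n-b/\lambda|-\eta\le(1-\tau_n)\big(|u_{n-1}-b/\lambda|-\eta\big).
\]
As $\prod_{n>N}(1-\tau_n)=0$, iteration gives
$\limsup|u_n-b/\lambda|\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:1}}

\emph{One observation.} The variable $Y_n=q_nh_nZ_n$ is bounded, and $X_n=T_n$
when $\delta_n=1$. Conditioning on $T_n$ and substituting $t=x-h_nz$, we get,
for $k\ge1$,
\begin{equation}\label{eq:mom}
\E Y_n^k=q_nh_n\int\Big(\frac{q_n}{p_n(x-h_nz)}\Big)^{k-1}
K^k(z)\,f(x-h_nz)\,dz .
\end{equation}
The integrand tends to $K^k(z)f(x)$ and is dominated by a multiple of
$|K(z)|$. Every moment of $Y_n$ is thus $O(q_nh_n)$. Since $q_nh_n\to0$, the
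products in (C2) are $o(q_nh_n)$, and so
\begin{equation}\label{eq:kY}
\kappa_k(Y_n)=q_nh_n\big(C_k+o(1)\big),\qquad k\ge2 .
\end{equation}
For $k=1$, \eqref{eq:mom} and (A1) give
\begin{equation}\label{eq:EZ}
\frac{\E Z_n-f(x)}{h_n^2}
=\int K(z)\,\frac{f(x-h_nz)-f(x)+h_nzf'(x)}{h_n^2}\,dz\longrightarrow C_1 ,
\end{equation}
because, by Taylor's formula, the fraction under the integral tends to
$z^2f''(x)/2$ and is at most $z^2\|f''\|_\infty/2$ in absolute value.

\medskip\noindent
\emph{The recursion.} By \eqref{eq:fn}, for $n\ge2$,
\[
U_n=\theta_nU_{n-1}+\varepsilon_n,\qquad
\theta_n=(1-\gamma_n)\frac{r_n}{r_{n-1}},\qquad
\varepsilon_n=r_n\gamma_n\big(Z_n-f(x)\big).
\]
Since $r_n/r_{n-1}=1+\rho/n+o(1/n)$ and $1/n=(\xi+o(1))\gamma_n$, we have
$\theta_n=1-(1-\rho\xi+o(1))\gamma_n$. Since $\varepsilon_n$ differs from
$r_nw_nY_n$ by a constant, \eqref{eq:EZ} and \eqref{eq:kY} give
\[
\kappa_1(\varepsilon_n)=\gamma_n\,r_nh_n^2\big(C_1+o(1)\big),\qquad
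\kappa_k(\varepsilon_n)=\gamma_n\,r_n^kw_n^{k-1}\big(C_k+o(1)\big)
\quad(k\ge2).
\]
Finally, $U_{n-1}$ and $\varepsilon_n$ are bounded and independent, so (C1)
yields
\[
\kappa_k(U_n)=\Big(1-\big(k(1-\rho\xi)+o(1)\big)\gamma_n\Big)\kappa_k(U_{n-1})
+\gamma_n\big(\ell_kC_k+o(1)\big).
\]
Lemma~\ref{L:1} gives the stated limit.\qed

\subsection{Proof of Theorem~\ref{T:1}}

The sequence $s_n=\gamma_n^{-1}q_nh_n^5=h_n^4/w_n$ has index $\alpha-5a$.

\medskip\noindent
\emph{Part 1.} Take $r_n=w_n^{-1/2}$, of index $\rho=(\alpha-a)/2$. Since
$s_n\to c$, we have $\alpha\le5a$, that is, $\rho\le2a$, with equality if
$c>0$. Hence $\rho\xi<1$ by \eqref{eq:xi}. Here $\ell_1=\sqrt c$ and
$\ell_2=1$, so by Proposition~\ref{P:1} the mean and the variance of $U_n$
tend to those in \eqref{eq:clt}. If $w_n\to0$, then
$\ell_k=\lim w_n^{k/2-1}=0$ for every $k\ge3$, and (C3) applies. Otherwise
$f(x)=0$, so the variance tends to $0$ and Chebyshev's inequality
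gives \eqref{eq:clt}.

\medskip\noindent
\emph{Part 2.} Take $r_n=h_n^{-2}$, of index $\rho=2a$. Since $s_n\to\infty$,
we have $\alpha\ge5a$, that is, $\rho\le(\alpha-a)/2$. Hence $\rho\xi<1$ by
\eqref{eq:xi}. Here $\ell_1=1$ and $\ell_2=\lim1/s_n=0$, so by
Proposition~\ref{P:1} the mean of $U_n$ tends to $C_1/(1-2a\xi)$ and its
variance tends to $0$.\qed

\section{Necessity of the bandwidth condition}\label{s:nec}

The choice $\gamma_n=n^{-2/3}$, $h_n=n^{-3/4}$, $\pi_n=q_n=1$ satisfies (A2)
and (A4) with $c=0$, yet $w_n\to\infty$. The next result covers all such
cases.

\begin{prop}
Assume (A1)--(A4). If $f(x)>0$ and $w_n\not\to0$, then \eqref{eq:clt} is
false.
\end{prop}

\begin{proof}
The index $a-\alpha$ of $(w_n)$ is nonnegative, so $\alpha\le a<1$. Hence
$c=0$ and $\xi=0$, and Proposition~\ref{P:1} is available for every index
$\rho$. Put $V_n=w_n^{-1/2}(f_n(x)-f(x))$. Taking $r_n=w_n^{-1/2}$ for $k=1$,
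and $r_n=w_n^{(1-k)/k}$ for $k\ge2$, we obtain
\[
\kappa_1(V_n)\to0,\qquad
\kappa_k(V_n)=w_n^{k/2-1}\big(C_k/k+o(1)\big)\quad(k\ge2).
\]
Choose a subsequence along which $w_n\to w\in(0,\infty]$.

If $w<\infty$, every moment of $V_n$ is bounded along the subsequence, so
every power of $V_n$ is uniformly integrable along it. A limit law would then
have fourth cumulant $wC_4/4>0$, and would not be normal.

If $w=\infty$, note that $\E|Z_n|\le M:=\|f\|_\infty\int|K(z)|\,dz$. Once
$\gamma_n\le1$, \eqref{eq:fn} gives $\E|f_n(x)|\le\max\{\E|f_{n-1}(x)|,M\}$.
Therefore $\E|V_n|=O(w_n^{-1/2})$, which tends to $0$ along the subsequence,
whereas the law in \eqref{eq:clt} has positive variance.
\end{proof}

\end{document}
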